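# Exact Monro-Robbins Conditions for Data Augmentation in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a scheduled data augmentation, gradient descent optimizes a proxy loss that changes at every step. For linear regression, Hanin and Sun gave sufficient conditions for convergence in probability in terms of the curvature of these losses, the path of their minimizers, and the variance of the augmented data.

We find the necessary and sufficient conditions under which these statistics guarantee convergence, whether in probability, in mean square, or almost surely. We also determine the worst-case error up to constant factors. The length of the path of minimizers is replaced by a norm that splits the path into a bounded variation part, a weighted $\ell_2$ part and a weighted $\ell_1$ part. For additive Gaussian noise, we improve the rate $t^{-1/3+\varepsilon}$ to $t^{-1/2}$ and show that no deterministic schedule with bounded noise level is faster.

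## 1 Introduction

An overparameterized model has many minimizers of its training loss, and a gradually weakened augmentation can select one of them. The optimizer must then follow a moving target, with noisy gradients, while the problem becomes increasingly ill-conditioned.

Hanin and Sun [8] analyzed this process for arbitrary augmentations of linear regression. Their main theorem gives convergence in probability when the learning rate tends to zero, the accumulated curvature is infinite, the total variance is finite, and the path of proxy optima has finite length. For additive noise they obtain the rate $t^{-1/3+\varepsilon}$ and leave its optimality open. This raises two questions:

1. Which conditions on these statistics are necessary as well as sufficient?
2. What are the true rates of convergence?

We work in their model. The data are $X\in\mathbb R^{n\times N}$ and $Y\in\mathbb R^{p\times N}$, with columns $x_i$ and $y_i$, and the loss is
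$$\mathcal L(W;X,Y)=\tfrac1N\|Y-WX\|^2 .$$
Here $\|\cdot\|$ is the Frobenius or Euclidean norm, and $\|\cdot\|_2$ will be the spectral norm. An *augmentation scheme* is a sequence of independent random datasets $(X_t,Y_t)$ with finite fourth moments and any number of columns. Given deterministic learning rates $\eta_t>0$ and a deterministic $W_0$, the iterates are
$$W_{t+1}=W_t+\tfrac{2\eta_t}{N}(Y_t-W_tX_t)X_t^{\mathsf T}.\tag{1.1}$$

Our contributions are the following.

1. For arbitrary augmentations, we replace the hypotheses of [8, Theorem 3.1] by weaker ones that are necessary and sufficient for all schemes with the given statistics to converge (Theorem 3.1). We give matching upper and lower bounds on the error for every path of proxy optima (Theorem 3.3). For bounded augmentations with $\eta_t\to0$, no variance condition is needed (Theorem 3.4).
2. We obtain exact conditions on the schedule for additive Gaussian noise (§4) and for a bounded augmentation applied with vanishing probability (§5). For Gaussian noise we find the exact rate of power law schedules and the optimal rate over all schedules with bounded noise level.

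## 2 Related Work

Stochastic approximation begins with Robbins and Monro [12], and its version with a moving target with Dupač [7]. Finite length of a path of minimizers appears as a convergence hypothesis in Attouch and Cominetti [1].

Apart from [8], the closest work is that of Tarrès and Yao [15] on regularization paths. Their Theorem A, deduced from a general result on time-varying positive operators, gives mean square convergence when discounted sums of squared step sizes and of path increments tend to zero. Our variance condition is of the same type as theirs. Our drift condition is strictly weaker (Example 3.2), and we prove the converse. Kassing, Weissmann and Döring [10] give sufficient conditions and rates for SGD with an explicit decaying ridge penalty.

Madden, Becker and Dall'Anese [11] give tight tracking bounds for the worst path with a given speed limit, and Cutler, Drusvyatskiy and Harchaoui [6] give stochastic tracking bounds. Our lower bounds hold for each prescribed path. For a fixed objective, necessary and sufficient noise conditions on windows of accumulated step size are classical; see Wang, Chong and Kulkarni [16].

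Several ingredients come from elsewhere. Comparison with an auxiliary path of small variation is standard in dynamic regret [17], and the sum of a variation norm and an $\ell_2$ norm underlies total variation denoising [14]. Bounding the noise covariance by the Hessian, as in Theorem 3.4, adapts an idea used for a fixed least squares problem in [2, 9].

## 3 Exact Monro-Robbins conditions for linear models under augmentation

Put
$$A_t=\tfrac{2\eta_t}{N}X_tX_t^{\mathsf T},\qquad B_t=\tfrac{2\eta_t}{N}Y_tX_t^{\mathsf T},\qquad H_t=\mathbb E A_t,\qquad M_t=\mathbb E W_t,$$
and let $\tilde A_t,\tilde B_t$ be the centered versions of $A_t,B_t$. Then $W_{t+1}=W_t(\mathrm{Id}-A_t)+B_t$.

As in [8, Theorem 3.1], we assume that the column span $V_\parallel$ of $H_t$ does not depend on $t$. The components of the rows of $W_t$ orthogonal to $V_\parallel$ never move, so we discard them and identify $V_\parallel$ with $\mathbb R^n$. The proxy loss $\mathbb E\,\mathcal L(W;X_t,Y_t)$ then has the unique minimizer $W_t^*=\mathbb E[B_t]H_t^{-1}$.

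A *profile* is a sequence $(a_t,b_t,v_t,W_t^*)$ with $0<2a_t\le b_t\le1$ and $v_t\ge0$. A scheme *fits* the profile if its proxy optima are $W_t^*$ and
$$a_t\,\mathrm{Id}\preceq H_t\preceq b_t\,\mathrm{Id},\qquad \mathbb E\|\tilde A_t\|^2+\mathbb E\|\tilde B_t\|^2\le v_t .\tag{3.1}$$
Every scheme with $H_t\preceq\mathrm{Id}$ fits a profile with $a_t=\lambda_{\min}(H_t)/2$ and $b_t=\lambda_{\max}(H_t)$.

The bound $H_t\preceq \mathrm{Id}$ holds eventually if $\eta_t\to0$ and the data have bounded second moments. It is not listed in [8, Theorem 3.1], but it is used in the proof of Lemma A.2 there. Some such bound is needed, as $A_t=3\,\mathrm{Id}$ shows.

### 3.1 A necessary and sufficient time-varying Monro-Robbins theorem

Let $I=\{s,\dots,T-1\}$, and let $g=(g_t)_{t\in I}$ be a sequence in a Euclidean space. Its *drift norm* is
$$\mathcal N_I(g)=\min_{g=u+r+q}\Big\{\sum_{t\in I}\|u_{t+1}-u_t\|+\Big(\sum_{t\in I}b_t\|r_t\|^2\Big)^{1/2}+\sum_{t\in I}b_t\|q_t\|\Big\},\qquad u_T:=0.\tag{3.2}$$

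When $\sum_t a_t=\infty$, we cut time into epochs of roughly unit intrinsic time (cf. [8, Appendix C]). Set $T_0=0$, and let $T_{k+1}$ be the least $T$ with $\sum_{T_k\le t<T}a_t\ge1$. For a candidate limit $W_\infty$, define
$$I_k=\{T_k,\dots,T_{k+1}-1\},\qquad D_k=\mathcal N_{I_k}\big((W_t^*-W_\infty)_{t}\big),\qquad V_k=\sum_{t\in I_k}v_t .$$

**Theorem 3.1.** *Let $n\ge2$, and fix learning rates, a profile and a matrix $W_\infty$. The following are equivalent.*

1. *$W_t\to W_\infty$ in probability for every fitting scheme and every $W_0$.*
2. *$W_t\to W_\infty$ in mean square for every fitting scheme and every $W_0$.*
3. *The profile satisfies*
$$\sum_t a_t=\infty,\qquad D_k\to0,\qquad V_k\to0.\tag{3.3}$$

*Moreover, $W_t\to W_\infty$ almost surely for every fitting scheme and every $W_0$ if and only if*
$$\sum_t a_t=\infty,\qquad D_k\to0,\qquad \sum_t v_t<\infty.\tag{3.4}$$
*Sufficiency also holds for $n=1$, and for schemes that satisfy (3.1) only for large $t$.*

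Write $\Xi_t^*=W_{t+1}^*-W_t^*$. In this notation, [8, Theorem 3.1] assumes
$$\eta_t\to0,\qquad \sum_t a_t=\infty,\qquad \sum_t\|\Xi_t^*\|<\infty,\qquad \sum_t v_t<\infty.$$
Taking $r=q=0$ in (3.2) shows that these imply (3.4) with $W_\infty=\lim W_t^*$. They therefore already give almost sure and mean square convergence.

Taking $u=q=0$ instead gives a criterion with no regularity in time: $D_k\to0$ whenever
$$\sqrt{b_t/a_t}\;\|W_t^*-W_\infty\|\to0.$$
The next example shows that the square root of the condition number is the right factor.

**Example 3.2.** Let $0\le x<\alpha<1$, $\theta>0$ and $\|U\|=1$. Take $W_\infty=0$, $v_t=0$ and
$$a_t=\tfrac12(t+1)^{-\alpha},\qquad b_t=(t+1)^{-x},\qquad W_t^*=(-1)^t(t+1)^{-\theta}U.$$
Then $D_k=\Theta(T_k^{(\alpha-x)/2-\theta})$, as we check in §A.1. Convergence is thus guaranteed exactly when $\theta>(\alpha-x)/2$. Finite length, as in [8], requires $\theta>1$, and vanishing discounted length, as in [15], requires $\theta>\alpha$. For $\theta<(\alpha-x)/2$, Theorem 3.3(a) gives a noiseless scheme whose iterates are unbounded although its proxy optima converge.

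### 3.2 Matching convergence rates

Let $\pi_{s,T}=\prod_{s\le t<T}(1-a_t)$. Define the reference trajectory $\hat W_0=W_0$, $\hat W_{t+1}=\hat W_t+a_t(W_t^*-\hat W_t)$, and put
$$\mathcal R_T=\|\hat W_T-W_\infty\|+\mathcal N_{\{0,\dots,T-1\}}\big((\pi_{t,T}(W_t^*-\hat W_t))_t\big).$$

**Theorem 3.3.** *Let $n\ge 2$, and fix learning rates, a profile with $\sum_t a_t=\infty$, and matrices $W_0,W_\infty$.*

*(a) There is a single fitting scheme such that, for every $k$,*
$$\mathbb E\|W_{T_{k+1}}-W_\infty\|^2\ge\max\Big\{\frac{D_k^2}{(1300p)^2},\frac{V_k}{64}\Big\}.$$

*(b) Let $0<\rho_k\to0$ with $\liminf\rho_{k+1}/\rho_k>1/e$. Then every fitting scheme satisfies*
$$\max_{T_k\le t\le T_{k+1}}\mathbb E\|W_t-W_\infty\|^2=O(\rho_k^2)$$
*if and only if $D_k^2+V_k=O(\rho_k^2)$.*

*(c) With suprema taken over fitting schemes, for every $T\geq1$,*
$$\frac{\mathcal R_T}{33p}\le\sup\|M_T-W_\infty\|\le2\mathcal R_T .$$
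*If (3.4) holds, then, with constants independent of $T$,*
$$\sup\mathbb E\|W_T-W_\infty\|^2=\Theta\Big(\mathcal R_T^2+\sum_{t<T}\pi_{t+1,T}^2v_t\Big).$$

In particular, under the hypotheses of [8], part (c) determines the worst-case error at every step, with no power law assumption. The proof also gives the rates of [8, Theorem 3.2] in mean square and without the loss of $t^\varepsilon$ (Remark B.2).

### 3.3 Removing the variance condition

A profile records the size of the gradient noise but not its direction. For many augmentations, the noise is small in the directions where the curvature is small. Let $\xi_t=\tilde B_t-M_t\tilde A_t$ be the noise at the mean iterate.

**Theorem 3.4.** *Suppose that $a_t>0$, that $\sum_t a_t=\infty$, and that for large $t$*
$$a_t\,\mathrm{Id}\preceq H_t\preceq\mathrm{Id},\qquad \mathbb E\tilde A_t^2\preceq\tfrac12H_t,\qquad \mathbb E\,\xi_t^{\mathsf T}\xi_t\preceq\nu_tH_t.\tag{3.5}$$
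*If $\nu_t\to0$, then $\mathbb E\|W_t-M_t\|^2\to0$. If $\nu_t=O(t^{-\theta})$ with $0<2\theta<\liminf ta_t$, then $\mathbb E\|W_t-M_t\|^2=O(t^{-\theta})$.*

*In particular, let $X_t,Y_t$ be uniformly bounded, $\eta_t\to0$ and $\sum_t\lambda_{\min}(H_t)=\infty$. Then $W_t\to W_\infty$ in mean square if and only if $M_t\to W_\infty$. The latter holds whenever the scheme fits a profile with $\sum_t a_t=\infty$ and $D_k\to0$.*

The second statement covers minibatching, CutOut, Mixup and bounded linear transformations of the input.

## 4 Special Case: Additive Gaussian Noise

Let $N<n$ and $W_{\min}=YX^{\mathsf T}(XX^{\mathsf T})^+$. Assume that $Y\neq0$ and $W_{\min}X=Y$; the latter is automatic for linearly independent inputs. Step $t$ uses the mean squared loss on the $m$ pairs
$$(x_{i_j}+\sigma_tg_j,\ y_{i_j}),\qquad j=1,\dots,m,$$
where the $g_j$ are fresh independent standard Gaussian vectors. For GD, $m=N$ and $i_j=j$. For SGD, the batch size $m$ is fixed and the indices are independent and uniform. In both cases the proxy loss is $\mathcal L(W;X,Y)+\sigma_t^2\|W\|^2$ [3]. We assume $0<\sigma_t\le\bar\sigma$ and put $R=\max_i\|x_i\|$.

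### 4.1 Exact joint schedules for augmented GD and SGD

**Theorem 4.1.** *Suppose that $\sigma_t\to0$ and $\eta_t\le\eta_*:=1/(12(R^2+n\bar\sigma^2))$. For both GD and SGD, $W_t\to W_{\min}$ from every initialization, in probability or equivalently in mean square, if and only if*
$$\sum_t\eta_t\sigma_t^2=\infty .$$
*If moreover $\eta_t=\Theta(t^{-x})$ and $\sigma_t^2=\Theta(t^{-y})$ with $x\ge0$, $y>0$ and $\liminf t\eta_t\sigma_t^2>1$, then*
$$\mathbb E\|W_t-W_{\min}\|^2=\Theta(t^{-2y}+t^{-x-y}).$$

Hanin and Sun observed that divergence of this series is necessary for convergence of the mean. Their sufficient conditions [8, Theorems 4.1 and 4.2] also require a monotone $\sigma_t$, a vanishing $\eta_t$, and summability of $\eta_t^2\sigma_t^2$ for GD or of $\eta_t^2$ for SGD. All three can be dropped. Their exponent $\min\{y,x/2\}-\varepsilon$ for the error improves to the exact value $\min\{y,(x+y)/2\}$.

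### 4.2 The optimal rate

With $\eta_t=\eta_*$ and $\sigma_t^2=\min\{\bar\sigma^2,2/(\eta_*(t+1))\}$, the root mean square error is $\Theta(t^{-1/2})$. This cannot be improved.

**Theorem 4.2.** *Suppose that some row of $W_0$ lies outside the column span of $X$. There is $c>0$, depending only on $X,Y,W_0,m,\bar\sigma$, such that every deterministic schedule with $\sigma_t\le\bar\sigma$ satisfies*
$$\mathbb E\|W_t-W_{\min}\|^2\ge\frac{c}{t+1}\qquad\text{for all }t.$$

## 5 Special Case: Random Projections and Other Bounded Augmentations

Fix any bounded random dataset $(X',Y')$, produced for instance by masking, projecting or geometrically transforming the inputs. At step $t$, use a fresh copy of it with probability $s_t\in(0,1/2]$, and use $(X,Y)$ otherwise. Put
$$S=\tfrac1NXX^{\mathsf T},\qquad S'=\tfrac1N\mathbb E\,X'X'^{\mathsf T},\qquad \mathcal L(W)=\mathcal L(W;X,Y),\qquad \mathcal L'(W)=\mathbb E\,\mathcal L(W;X',Y').$$
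We work on $V_\parallel$, so that $S+S'$ is positive definite. We assume that $S$ is singular there, meaning that the augmentation reaches directions outside the span of the data. Let $W_\infty$ minimize $\mathcal L'$ among the minimizers of $\mathcal L$. It is unique because $\mathcal L+\mathcal L'$ is strongly convex.

**Theorem 5.1.** *Suppose that $\eta_t\to0$, $s_t\to0$ and $2\eta_t\|S+S'\|_2<1$. Then $W_t\to W_\infty$ from every initialization, in probability or equivalently in mean square, if and only if $\sum_t\eta_ts_t=\infty$.*

*If moreover $\eta_t=\Theta(t^{-x})$ and $s_t=\Theta(t^{-y})$, with $s_t$ non-increasing, $x,y>0$ and $x+y<1$, then*
$$\mathbb E\|W_t-W_\infty\|^2=O(t^{-2y}+t^{-x}).$$

In the first statement, the Hessians need not commute and the path of proxy optima may have infinite length. The proof uses the $\ell_2$ part of the drift norm.

For example, let $X'=\Pi X$ and $Y'=Y$, where $\Pi$ is a uniformly random orthogonal projection of rank $0<k<n$. By [8, Lemma E.1], $\mathbb EX'=\frac knX$ and $S'=c_1S+c_2\operatorname{tr}(S)\,\mathrm{Id}$ with $c_2>0$. Since $WX$ is constant on the minimizers of $\mathcal L$, we get $W_\infty=W_{\min}$. We anneal the probability of projecting because an integer rank tending to $n$ eventually equals $n$.

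## 6 Discussion and Limitations

Theorems 3.1 and 3.3 identify what the extreme curvatures, proxy optima and variances of an augmentation imply about convergence. Their necessity statements concern the whole class of schemes with a given profile. An individual scheme can do better, as Theorem 3.4 shows. The equivalences in §4 and §5, by contrast, concern individual schemes.

The constants in Theorem 3.3(a) and in the first part of Theorem 3.3(c) do not depend on $n$, but we have not optimized their dependence on $p$. Theorem 3.1 extends to smooth strongly convex proxy losses (Remark B.3). We do not treat nonconvex models or schedules chosen adaptively from the iterates.

## Broader Impact

This work is theoretical. It may help narrow the range of schedules that need to be tried when tuning an augmentation.

## A Analytic lemmas

### A.1 The dual of the drift norm

Fix $I=\{s,\dots,T-1\}$, a Euclidean space $\mathcal E$ and weights $\beta_t\in(0,1]$. Write $\mathcal N^\beta$ for the norm (3.2) with $\beta_t$ in place of $b_t$. A *test path* is a sequence $\psi_s,\dots,\psi_T\in\mathcal E$ whose increments $\Delta_t=\psi_{t+1}-\psi_t$ satisfy
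$$\psi_s=0,\qquad\|\psi_t\|\le1,\qquad\sum_{t\in I}\frac{\|\Delta_t\|^2}{\beta_t}\le1,\qquad\|\Delta_t\|\le\beta_t .$$

**Lemma A.1.** *$\mathcal N^\beta(g)$ is the maximum of $\sum_{t\in I}\langle g_t,\Delta_t\rangle$ over test paths.*

*Proof.* Since $\psi_s=0$ and $u_T=0$, summation by parts gives
$$\sum_{t\in I}\langle u_t,\Delta_t\rangle=\sum_{t\in I}\langle u_t-u_{t+1},\psi_{t+1}\rangle .$$
The differences $u_t-u_{t+1}$ can be chosen freely. The three norms in (3.2) therefore have the dual norms
$$\max_t\|\psi_t\|,\qquad \Big(\sum_t\|\Delta_t\|^2/\beta_t\Big)^{1/2},\qquad \max_t\|\Delta_t\|/\beta_t.$$
A linear functional is bounded by $\mathcal N^\beta$ exactly when it is bounded by each of the three norms. So the increments of test paths form the dual unit ball of $\mathcal N^\beta$. The claim follows because a norm in finite dimension equals its double dual [4, §A.1.6]. ∎

We can now check Example 3.2. There $|I_k|=\Theta(T_k^\alpha)$ and $T_{k+1}/T_k\to1$. The choice $u=q=0$ gives the upper bound on $D_k$. For a small constant $c>0$, the increments $\Delta_t=c(-1)^tT_k^{-(\alpha+x)/2}U$ define a test path, which gives the lower bound.

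### A.2 The largest response to a moving target

The following lemma is the main step of the paper.

**Lemma A.2.** *Given $g=(g_t)_{t\in I}$ in $\mathcal E$, consider*
$$w_s=0,\qquad w_{t+1}=(\mathrm{Id}-K_t)w_t+K_tg_t,$$
*where the $K_t$ are self-adjoint and $0\preceq K_t\preceq\beta_t\,\mathrm{Id}$. Every choice of $(K_t)$ gives $\|w_T\|\le2\mathcal N^\beta(g)$. If $\dim\mathcal E\ge2$, some choice gives $\|w_T\|\ge\frac18\mathcal N^\beta(g)$.*

*Proof.* Suppose that $z_t=(\mathrm{Id}-K_t)z_{t+1}$ for $t\in I$, and put $\delta_t=z_{t+1}-z_t=K_tz_{t+1}$. Then $\langle w_{t+1},z_{t+1}\rangle=\langle w_t,z_t\rangle+\langle g_t,\delta_t\rangle$, so
$$\langle w_T,z_T\rangle=\sum_{t\in I}\langle g_t,\delta_t\rangle.\tag{A.1}$$

*Upper bound.* Take any unit vector $z_T$ and define $z_t$ backwards. Then $\|z_t\|\le1$ and $\|\delta_t\|\le\beta_t$. Since $K_t^2/\beta_t\preceq K_t\preceq2K_t-K_t^2$, we have
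$$\|\delta_t\|^2/\beta_t\le\|z_{t+1}\|^2-\|z_t\|^2,$$
and these terms sum to at most $1$. Thus $(z_t-z_s)/2$ is a test path. By (A.1) and Lemma A.1, $\langle w_T,z_T\rangle\le2\mathcal N^\beta(g)$.

*Lower bound.* We show that an optimal test path can be realized as one component of such a backward trajectory.

Split $\mathcal E=\mathcal E_1\oplus\mathcal E_2$ into nonzero orthogonal subspaces. By the triangle inequality, the projection of $g$ onto one of them, say $\mathcal E_1$, has norm at least $\frac12\mathcal N^\beta(g)$. Orthogonal projections preserve test paths, so Lemma A.1 gives a test path $\psi$ in $\mathcal E_1$ with
$$\sum_{t\in I}\langle g_t,\Delta_t\rangle\ge\tfrac12\mathcal N^\beta(g).$$

Fix a unit vector $\omega\in\mathcal E_2$ and define
$$\ell_t=10+4\sum_{s\le j<t}\frac{\|\Delta_j\|^2}{\beta_j},\qquad\zeta_t=\sqrt{\ell_t-\|\psi_t\|^2},\qquad z_t^\pm=\zeta_t\omega\pm\psi_t .$$
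Then $\|z_t^\pm\|^2=\ell_t\le14$ and $\zeta_t\ge3$. Also
$$|\zeta_{t+1}^2-\zeta_t^2|\le4\|\Delta_t\|^2/\beta_t+2\|\Delta_t\|\le6\|\Delta_t\|,$$
so $|\zeta_{t+1}-\zeta_t|\le\|\Delta_t\|$. Hence $\delta_t^\pm=z_{t+1}^\pm-z_t^\pm$ satisfies $\|\delta_t^\pm\|^2\le2\|\Delta_t\|^2$, and
$$\langle\delta_t^\pm,z_{t+1}^\pm\rangle=\tfrac12\big(\ell_{t+1}-\ell_t+\|\delta_t^\pm\|^2\big)\ge\frac{2\|\Delta_t\|^2}{\beta_t}\ge\frac{\|\delta_t^\pm\|^2}{\beta_t}.\tag{A.2}$$

Set $K_t^\pm=0$ if $\delta_t^\pm=0$, and otherwise set
$$K_t^\pm=\frac{\delta_t^\pm\,\langle\delta_t^\pm,\cdot\,\rangle}{\langle\delta_t^\pm,z_{t+1}^\pm\rangle}.$$
By (A.2), $0\preceq K_t^\pm\preceq\beta_t\,\mathrm{Id}$. Also $K_t^\pm z_{t+1}^\pm=\delta_t^\pm$, so (A.1) applies to the two resulting trajectories $w^\pm$. Subtracting the two identities cancels the terms along $\omega$:
$$4\big(\|w_T^+\|+\|w_T^-\|\big)\ge\langle w_T^+,z_T^+\rangle-\langle w_T^-,z_T^-\rangle=2\sum_{t\in I}\langle g_t,\Delta_t\rangle\ge\mathcal N^\beta(g).$$
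One of the two choices gives the claimed bound. ∎

### A.3 Scalar recursions

We use the following variant of Chung's lemma [5].

**Lemma A.3.** *Let $f_t,\varepsilon_t\ge0$ and $h_t\in[0,1]$, with $\sum_t h_t=\infty$. For (a) and (b), assume that for large $t$*
$$f_{t+1}\le(1-h_t)\max\{f_t,\varepsilon_t\}+h_t\varepsilon_t .$$

*(a) If $\varepsilon_t\to0$, then $f_t\to0$.*

*(b) Let $\rho_t>0$ satisfy $\rho_{t+1}\ge(1-\kappa h_t)\rho_t$ for large $t$ and some $\kappa\in[0,1)$. If $\varepsilon_t=O(\rho_t)$, then $f_t=O(\rho_t)$. This applies to $\rho_t=t^{-\theta}$ when $0<\theta<\liminf th_t$.*

*(c) If instead $f_{t+1}\ge(1-h_t)f_t+ch_tt^{-\theta}$ for large $t$, with $c,\theta>0$, then $f_t=\Omega(t^{-\theta})$.*

*Proof.* (a) For each $\varepsilon>0$, eventually $(f_{t+1}-\varepsilon)_+\le(1-h_t)(f_t-\varepsilon)_+$.

(b) Take $t_0$ large, and then $L$ such that $f_{t_0}\le L\rho_{t_0}$ and $\varepsilon_t\le(1-\kappa)L\rho_t$ for $t\ge t_0$. By induction, $f_{t+1}\le(1-\kappa h_t)L\rho_t\le L\rho_{t+1}$. The last claim follows from $(1+1/t)^{-\theta}\ge1-\theta/t$.

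(c) Iterating gives $f_T\ge cT^{-\theta}\big(1-\prod_{t_0\le t<T}(1-h_t)\big)$. ∎

## B Analysis of general augmentation schemes

Throughout the rest of the paper, $e_t=M_t-W_\infty$ and $d_t=W_t^*-W_\infty$. Taking expectations in (1.1) gives
$$e_{t+1}=e_t(\mathrm{Id}-H_t)+d_tH_t.\tag{B.1}$$
In a profile $a_t\le\frac12$, so $4^{-a_t}\le1-a_t\le \exp(-a_t)$. Each epoch therefore satisfies
$$1\le\sum_{t\in I_k}a_t\le\tfrac32,\qquad\tfrac18\le\pi_{T_k,T_{k+1}}\le \exp(-1).\tag{B.2}$$

### B.1 Recursion for the mean

**Proposition B.1.** *Fix $I=\{s,\dots,T-1\}$ and $e_s$. Let $\Sigma$ be the maximum of $\|e_T\|$ in (B.1) over all $a_t\,\mathrm{Id}\preceq H_t\preceq b_t\,\mathrm{Id}$. Let $\hat e$ be the solution with $\hat e_s=e_s$ and $H_t=a_t\,\mathrm{Id}$, and put*
$$g_t=\pi_{t,T}(d_t-\hat e_t),\qquad\mathcal R=\|\hat e_T\|+\mathcal N_I(g).$$

*(a) Every admissible choice satisfies $\|e_t\|\le\pi_{s,t}\|e_s\|+2\mathcal N_I(d)$ for $s\le t\le T$.*

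*(b) If $n\ge2$, then $\mathcal R/(33p)\le\Sigma\le2\mathcal R$.*

*(c) If $n\ge2$ and $I=I_k$, then $\Sigma\ge D_k/(1300p)$.*

*Proof.* (a) The contribution of $e_s$ to $e_t$ has norm at most $\pi_{s,t}\|e_s\|$. Right multiplication by $H_t$ is self-adjoint on $\mathbb R^{p\times n}$, so Lemma A.2 bounds the rest by $2\mathcal N_{\{s,\dots,t-1\}}(d)$. Restricting a decomposition in (3.2) to an initial segment does not increase its cost, so this is at most $2\mathcal N_I(d)$.

(b) The admissible matrices are exactly $H_t=a_t\,\mathrm{Id}+(1-a_t)K_t$ with $0\preceq K_t\preceq\beta_t\,\mathrm{Id}$, where
$$\beta_t=\frac{b_t-a_t}{1-a_t}\in[b_t/2,\ b_t].$$
In particular $\frac12\mathcal N_I\le\mathcal N^\beta\le\mathcal N_I$. Subtracting the recursions for $e$ and $\hat e$ gives
$$e_{t+1}-\hat e_{t+1}=(1-a_t)\big[(e_t-\hat e_t)(\mathrm{Id}-K_t)+(d_t-\hat e_t)K_t\big].$$
Thus $w_t=\pi_{t,T}(e_t-\hat e_t)$ satisfies
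$$w_s=0,\qquad w_{t+1}=w_t(\mathrm{Id}-K_t)+g_tK_t,\qquad w_T=e_T-\hat e_T.$$
Lemma A.2 gives $\Sigma\le2\mathcal R$.

For the lower bound, some row of $g$ has $\mathcal N^\beta$-norm at least $\mathcal N^\beta(g)/p$. Lemma A.2, applied to that row in $\mathbb R^n$, gives a choice with $\|w_T\|\ge\mathcal N_I(g)/(16p)$. Both $\|e_T\|$ and $\|\hat e_T\|$ are at most $\Sigma$. Hence $\mathcal N_I(g)\le32p\Sigma$ and $\mathcal R\le33p\Sigma$.

(c) Put $g'_t=d_t-\hat e_t=\phi_tg_t$, where $\phi_t=1/\pi_{t,T}$ is monotone and lies in $[1,8]$ by (B.2). Write $\mathrm{TV}(u)$ for the first term of (3.2). Since $u_T=0$, we have $\max_t\|u_t\|\le\mathrm{TV}(u)$, and therefore
$$\mathrm{TV}(\phi u)\le8\,\mathrm{TV}(u)+7\max_t\|u_t\|\le15\,\mathrm{TV}(u).$$
The other two terms of (3.2) grow by a factor of at most $8$. So $\mathcal N_I(g')\le15\,\mathcal N_I(g)$.

For any decomposition $g'=u+r+q$, Cauchy–Schwarz, (B.2) and $a_t\le b_t/2$ give
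$$\sum_{t\in I}a_t\|g_t'\|\le\tfrac32\mathrm{TV}(u)+\Big(\sum_{t\in I}b_t\|r_t\|^2\Big)^{1/2}+\sum_{t\in I}b_t\|q_t\|.$$
Hence $\sum_t a_t\|g'_t\|\le\frac32\mathcal N_I(g')$. As $\hat e_{t+1}-\hat e_t=a_tg_t'$, placing $\hat e$ in the first term of (3.2) yields $\mathcal N_I(\hat e)\le\|\hat e_T\|+\frac32\mathcal N_I(g')$. Consequently
$$D_k\le\mathcal N_I(g')+\mathcal N_I(\hat e)\le\|\hat e_T\|+\tfrac52\mathcal N_I(g')\le38\,\mathcal R\le1254\,p\,\Sigma .\qquad∎$$

### B.2 Recursion for the variance

We have
$$W_{t+1}-M_{t+1}=(W_t-M_t)(\mathrm{Id}-A_t)+\xi_t.\tag{B.3}$$
Let $F_t=\|W_t-M_t\|^2$, and let $\mathcal F_t$ be generated by the datasets before step $t$. For a fitting scheme, put
$$\mu_t=\mathbb E\|\tilde A_t\|_2^2\le v_t,\qquad c_t=\mathbb E\|\xi_t\|^2\le(1+\|M_t\|^2)v_t .$$
The conditional mean of (B.3) is $(W_t-M_t)(\mathrm{Id}-H_t)$, and its centered part is $\xi_t-(W_t-M_t)\tilde A_t$. Thus
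$$\mathbb E[F_{t+1}\mid\mathcal F_t]\le\big((1-a_t)^2+2\mu_t\big)F_t+2c_t.\tag{B.4}$$
Since $(1-a_t)^2\ge\frac14$, iteration gives
$$\mathbb EF_T\le\exp\Big(8\sum_{s\le t<T}\mu_t\Big)\Big(\pi_{s,T}^2\,\mathbb EF_s+2\sum_{s\le t<T}\pi_{t+1,T}^2c_t\Big).\tag{B.5}$$

### B.3 Proof of Theorem 3.1

**Sufficiency.** Assume (3.3). By Proposition B.1(a),
$$\|e_{T_{k+1}}\|\le \exp(-1)\|e_{T_k}\|+2D_k,\qquad\max_{T_k\le t\le T_{k+1}}\|e_t\|\le\|e_{T_k}\|+2D_k.\tag{B.6}$$
So $e_t\to0$ by Lemma A.3(a); this step does not use $V_k\to0$. Also $M_t$ is bounded uniformly over fitting schemes, so $2c_t\le Cv_t$ with a uniform $C$. By (B.5),
$$\mathbb EF_{T_{k+1}}\le \exp(8V_k)\big(\exp(-2)\,\mathbb EF_{T_k}+CV_k\big),\qquad\max_{T_k\le t\le T_{k+1}}\mathbb EF_t\le \exp(8V_k)\big(\mathbb EF_{T_k}+CV_k\big).\tag{B.7}$$
Hence $\mathbb EF_t\to0$. Since $\mathbb E\|W_t-W_\infty\|^2=\|e_t\|^2+\mathbb EF_t$, statement 2 follows, and it implies statement 1.

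For almost sure convergence we use the Robbins–Siegmund theorem [13]. It states that if nonnegative adapted $F_t,G_t$ satisfy
$$\mathbb E[F_{t+1}\mid\mathcal F_t]\le(1+\alpha_t)F_t-G_t+\alpha_t'$$
with summable constants $\alpha_t,\alpha_t'\geq0$, then almost surely $F_t$ converges and $\sum_t G_t<\infty$. Under (3.4), inequality (B.4) has this form with $G_t=a_tF_t$. As $\sum_t a_t=\infty$, the limit of $F_t$ is $0$.

These arguments do not use $n\ge2$. They can be started at any epoch, because each $W_t$ is square integrable.

**Necessity.** Take any $a_t\,\mathrm{Id}\preceq H_t\preceq b_t\,\mathrm{Id}$, and any independent centered matrices $\tilde B_t$ with finite fourth moments and $\mathbb E\|\tilde B_t\|^2\le v_t$. The datasets
$$X_t=\Big(\frac{N}{2\eta_t}H_t\Big)^{1/2},\qquad Y_t=(W_t^*+\tilde B_tH_t^{-1})X_t$$
have $A_t=H_t$ and $B_t=W_t^*H_t+\tilde B_t$. They form a fitting scheme, so we may choose $H_t$ and $\tilde B_t$ freely. Fix $U\in\mathbb R^{p\times n}$ with $\|U\|=1$, and assume statement 1.

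*Curvature.* Take $H_t=a_t\,\mathrm{Id}$ and $\tilde B_t=0$. The difference between two runs is $\pi_{0,t}$ times their initial difference. Hence $\pi_{0,t}\to0$, which forces $\sum_t a_t=\infty$.

*Drift.* Take $\tilde B_t=0$, and choose $H_t$ on successive epochs by Proposition B.1(c). That proposition allows any starting value, so the resulting deterministic trajectory has $\|W_{T_{k+1}}-W_\infty\|\ge D_k/(1300p)$ for all $k$. Hence $D_k\to0$.

*Variance.* Take $H_t=a_t\,\mathrm{Id}$ and $\tilde B_t=\sqrt{v_t}\,\gamma_tU$, with independent standard Gaussians $\gamma_t$. Then $\langle W_T,U\rangle$ is Gaussian with variance $\sum_{t<T}\pi_{t+1,T}^2v_t$. At $T=T_{k+1}$ this is at least $V_k/64$, by (B.2). Gaussians that converge in probability to a constant have vanishing variance, so $V_k\to0$.

Finally, assume almost sure convergence for all fitting schemes and all $W_0$. Then (3.3) holds, so $M_t\to W_\infty$. Take $H_t=a_t\,\mathrm{Id}$. Let $\tilde B_t$ equal $U$ or $-U$ with probability $\frac12\min\{v_t,1\}$ each, and $0$ otherwise. By (B.3),
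$$\tilde B_t=(W_{t+1}-M_{t+1})-(1-a_t)(W_t-M_t)\to0\quad\text{almost surely}.$$
The second Borel–Cantelli lemma gives $\sum_t\min\{v_t,1\}<\infty$, and hence $\sum_t v_t<\infty$. ∎

### B.4 Proof of Theorem 3.3

(a) On epoch $k$, use the drift construction of §B.3, applied to the current mean, if the first term of the maximum is the larger. Otherwise use the Gaussian construction. In the first case $\|e_{T_{k+1}}\|\ge D_k/(1300p)$. In the second case the noise of that epoch, being independent of the past, contributes at least $V_k/64$ to $\mathbb EF_{T_{k+1}}$.

(b) Necessity follows from (a). For sufficiency, apply Lemma A.3(b) to (B.6), with the constant $1-h=\exp(-1)$ and the rate $\rho_k$. Then apply it to (B.7), with the rate $\rho_k^2$ and a constant $1-h$ strictly between $\exp(-2)$ and $\liminf\rho_{k+1}^2/\rho_k^2$.

(c) The first claim is Proposition B.1(b) with $s=0$. Under (3.4), inequality (B.5) with $s=0$ gives $\mathbb EF_T\le C'\sum_{t<T}\pi_{t+1,T}^2v_t$, uniformly over fitting schemes. The Gaussian construction has $\mathbb EF_T$ equal to this sum. The worst-case mean square error is at least the larger of the worst-case squared bias and the worst-case variance, and at most their sum. ∎

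**Remark B.2.** Under the hypotheses of [8, Theorem 3.2], with $H_t\preceq\mathrm{Id}$, we may take $a_t=\Theta(t^{-\alpha})$. In the notation of that theorem,
$$D_k=O(T_k^{1-\beta_1}),\qquad\sum_{t\in I_k}\mu_t=O(T_k^{\alpha-\gamma})\to0,\qquad\sum_{t\in I_k}c_t=O(T_k^{\alpha-\beta_2}).$$
Using (B.5) directly in the proof of (b) gives $\mathbb E\|W_t-W_\infty\|^2=O(t^{2-2\beta_1}+t^{\alpha-\beta_2})$.

**Remark B.3.** Theorem 3.1 remains true for the larger class of recursions
$$W_{t+1}=W_t-\nabla f_t(W_t)+\zeta_t.$$
Here $f_t$ is a deterministic $C^2$ function with minimizer $W_t^*$ and $a_t\,\mathrm{Id}\preceq\nabla^2f_t\preceq b_t\,\mathrm{Id}$. The $\zeta_t$ are martingale differences with $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]\le v_t(1+\|W_t\|^2)$.

To see this, let $M_t$ be the noiseless trajectory. Then $\nabla f_t(M_t)$ and $\nabla f_t(W_t)-\nabla f_t(M_t)$ are averaged Hessians applied to $M_t-W_t^*$ and $W_t-M_t$, respectively. So Proposition B.1(a) holds with the same proof, and (B.4) holds with $\mu_t=v_t$ and $c_t=(1+\|M_t\|^2)v_t$. Sufficiency follows as before, using $\|W_t-W_\infty\|^2\le2\|e_t\|^2+2F_t$. Necessity is inherited from the smaller class.

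### B.5 Proof of Theorem 3.4

Let $Z_t=\mathbb E(W_t-M_t)^{\mathsf T}(W_t-M_t)$. The matrix $W_t-M_t$ is centered and independent of $(A_t,\xi_t)$. So (B.3) gives the following recursion, also used in [8]:
$$Z_{t+1}=\mathbb E\big[(\mathrm{Id}-A_t)Z_t(\mathrm{Id}-A_t)\big]+\mathbb E\,\xi_t^{\mathsf T}\xi_t .$$
By (3.5),
$$\mathbb E(\mathrm{Id}-A_t)^2=(\mathrm{Id}-H_t)^2+\mathbb E\tilde A_t^2\preceq\mathrm{Id}-\tfrac12H_t.\tag{B.8}$$
With $z=\max\{\|Z_t\|_2,2\nu_t\}$, it follows that
$$Z_{t+1}\preceq z\,\mathrm{Id}-\big(\tfrac z2-\nu_t\big)H_t\preceq\big((1-\tfrac{a_t}2)z+a_t\nu_t\big)\mathrm{Id}.$$
Apply Lemma A.3 with $f_t=\|Z_t\|_2$, $h_t=a_t/2$ and $\varepsilon_t=2\nu_t$. Since $\mathbb EF_t\le n\|Z_t\|_2$, the first two claims follow.

Now suppose that $\|X_t\|_2,\|Y_t\|_2\le K$. The matrix $\xi_t$ is the centered version of $\frac{2\eta_t}N(Y_t-M_tX_t)X_t^{\mathsf T}$. Hence
$$\mathbb E\tilde A_t^2\preceq\mathbb EA_t^2\preceq\frac{2\eta_tK^2}{N}H_t,\qquad\mathbb E\,\xi_t^{\mathsf T}\xi_t\preceq\frac{2\eta_tK^2}{N}(1+\|M_t\|)^2H_t.\tag{B.9}$$
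If $M_t\to W_\infty$ and $\eta_t\to0$, then (3.5) holds with $a_t=\lambda_{\min}(H_t)$ and $\nu_t=O(\eta_t)$. So $W_t\to W_\infty$ in mean square. The converse is Jensen's inequality, and the last assertion follows from (B.6). ∎

### B.6 A necessary condition for individual schemes

**Lemma B.4.** *Suppose that $\|H_t\|_2<1$ for all $t$, that $\mathbb E\tilde A_t^2\preceq\frac12H_t$ for large $t$, and that $\sum_t\|H_tu\|<\infty$ for some unit vector $u$. Then no matrix is the limit in probability of $W_t$ from every initialization.*

*Proof.* Two runs on the same data with initial difference $\Delta$ differ by $\Delta(\mathrm{Id}-A_0)\cdots(\mathrm{Id}-A_{t-1})$. By (B.8) this difference is bounded in $L^2$, hence uniformly integrable. A common limit would force its mean to tend to $0$ for every $\Delta$.

Write $\Phi_{s,t}=(\mathrm{Id}-H_s)\cdots(\mathrm{Id}-H_{t-1})$. We would then have $\Phi_{0,t}\to0$. Each factor is invertible, so $\Phi_{s,t}\to0$ for every $s$. But telescoping gives $\|\Phi_{s,t}u-u\|\le\sum_{j\ge s}\|H_ju\|$, which is less than $\frac12$ for large $s$. This is a contradiction. ∎

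## C Analysis of noising augmentations

Here $W_\infty=W_{\min}$ and $S=XX^{\mathsf T}/N$. We have $H_t=2\eta_t(S+\sigma_t^2\,\mathrm{Id})$, and we take $a_t=2\eta_t\sigma_t^2$. Write $x_j'=x_{i_j}+\sigma_tg_j$, so that
$$A_t=\frac{2\eta_t}m\sum_{j=1}^mx_j'x_j'^{\mathsf T},\qquad B_t-WA_t=\frac{2\eta_t}m\sum_{j=1}^m(y_{i_j}-Wx_j')x_j'^{\mathsf T}.$$
The summands are independent for both GD and SGD.

**Lemma C.1.** *(a) If $\eta_t\le\eta_*$, then $\|H_t\|_2\le\frac16$ and (3.5) holds with*
$$\nu_t=6\eta_t\big(R^2\|e_t\|^2+\sigma_t^2\|M_t\|^2\big).$$

*(b) Let $u\in\ker S$ be a unit vector and $f_t=\mathbb E\|W_tu\|^2$. For any learning rates,*
$$f_{t+1}\ge(1-a_t)^2f_t+\kappa a_t^2,\qquad\kappa:=\frac1m\min_W\Big(\frac{\mathcal L(W;X,Y)}{\bar\sigma^2}+\|W\|^2\Big)>0 .$$

*Proof.* (a) The first bound follows from $\|S\|_2\le R^2$. A real Gaussian $\zeta$ with any mean satisfies $\mathbb E\zeta^4\le3(\mathbb E\zeta^2)^2$. Applying Cauchy–Schwarz coordinatewise, Gaussian vectors therefore satisfy
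$$\mathbb E\big[\|\zeta\|^2\|\zeta'\|^2\big]\le3\,\mathbb E\|\zeta\|^2\,\mathbb E\|\zeta'\|^2 .$$
We use this conditionally on $i_j$. For any vector $w$,
$$\mathbb E\|\tilde A_tw\|^2\le\frac{4\eta_t^2}{m^2}\sum_j\mathbb E\big[\|x_j'\|^2\langle x_j',w\rangle^2\big]\le\frac{6\eta_t}m(R^2+n\sigma_t^2)\,w^{\mathsf T}H_tw\le\tfrac12w^{\mathsf T}H_tw .$$
For $\xi_t$, replace the factor $\|x_j'\|^2$ by $\|y_{i_j}-M_tx_j'\|^2$. Since $y_i=W_{\min}x_i$, its conditional mean is at most $R^2\|e_t\|^2+\sigma_t^2\|M_t\|^2$. This gives the stated $\nu_t$.

(b) Condition on $W_t=W$, and write $g_j=\gamma_ju+g_j^\perp$ with $g_j^\perp$ orthogonal to $u$. Since $\langle x_i,u\rangle=0$,
$$W_{t+1}u=Wu+\frac{2\eta_t\sigma_t}m\sum_j\Big[\gamma_j\big(y_{i_j}-Wx_{i_j}-\sigma_tWg_j^\perp\big)-\sigma_t\gamma_j^2\,Wu\Big].$$
Each bracket has mean $-\sigma_tWu$. Its two terms are uncorrelated because $\gamma_j$ is symmetric and independent of $(i_j,g_j^\perp)$. Its total variance is therefore
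$$\mathbb E\|y_{i_j}-Wx_{i_j}\|^2+\sigma_t^2\big(\|W\|^2-\|Wu\|^2\big)+2\sigma_t^2\|Wu\|^2 .$$
So $W_{t+1}u$ has conditional mean $(1-a_t)Wu$ and conditional variance at least
$$\frac{4\eta_t^2\sigma_t^2}{m}\big(\mathcal L(W;X,Y)+\sigma_t^2\|W\|^2\big)\ge\kappa a_t^2.$$
Finally, $\kappa>0$ because $Y\ne0$. ∎

### C.1 Proof of Theorem 4.1

*Necessity.* A unit vector $u\in\ker S$ has $\|H_tu\|=a_t$. So Lemmas C.1(a) and B.4 show that $\sum_t a_t=\infty$ is necessary.

*Sufficiency.* The mean recursion reads
$$e_{t+1}=e_t(\mathrm{Id}-H_t)-a_tW_{\min}.\tag{C.1}$$
Let $P$ be the orthogonal projection onto $\ker S$, let $Q=\mathrm{Id}-P$, and let $\lambda$ be the least positive eigenvalue of $S$. Then
$$e_{t+1}P=(1-a_t)e_tP,\qquad\|e_{t+1}Q\|\le(1-2\lambda\eta_t)\|e_tQ\|+2\eta_t\sigma_t^2\|W_{\min}\|.\tag{C.2}$$
If $\sum_t a_t=\infty$, then also $\sum_t\eta_t=\infty$, and Lemma A.3(a) gives $e_t\to0$. Thus $\nu_t\to0$ in Lemma C.1(a), and Theorem 3.4 gives mean square convergence.

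*Upper bound on the rate.* The hypotheses imply $x+y\le1$, $t\eta_t\to\infty$ and $\liminf ta_t>2$. Lemma A.3(b) and (C.2) give $\|e_t\|=O(t^{-y})$. Hence $\nu_t=O(t^{-x-y})$, and Theorem 3.4 gives $\mathbb EF_t=O(t^{-x-y})$.

*Lower bound on the rate.* Lemma C.1(b) gives $f_{t+1}\ge(1-2a_t)f_t+\kappa a_t^2$. Since $W_{\min}u=0$, Lemma A.3(c) yields
$$\mathbb E\|W_t-W_{\min}\|^2\ge f_t=\Omega(t^{-x-y}).$$

Next choose a unit eigenvector $w$ of $S$, with eigenvalue $\lambda'>0$, such that $W_{\min}w\ne0$. Put $h_t=2\eta_t(\lambda'+\sigma_t^2)$. By (C.1),
$$e_tw=\prod_{j<t}(1-h_j)\,e_0w-\phi_tW_{\min}w,\qquad\phi_0=0,\qquad\phi_{t+1}=(1-h_t)\phi_t+h_t\frac{\sigma_t^2}{\lambda'+\sigma_t^2}.$$
The product decays faster than any power of $t$ because $x<1$. Lemma A.3(c) gives $\phi_t=\Omega(t^{-y})$. Hence $\|e_t\|^2=\Omega(t^{-2y})$. ∎

### C.2 Proof of Theorem 4.2

Choose a unit vector $u\in\ker S$ with $W_0u\ne0$, so that $f_0>0$. Minimizing the bound of Lemma C.1(b) over $a_t\in\mathbb R$ gives $f_{t+1}\ge\kappa f_t/(\kappa+f_t)$. Equivalently, $1/f_{t+1}\le1/f_t+1/\kappa$. Therefore
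$$\mathbb E\|W_t-W_{\min}\|^2\ge f_t\ge\Big(\frac1{f_0}+\frac t\kappa\Big)^{-1}.\qquad∎$$

## D Analysis of bounded augmentations

For $0<s\le\frac12$, let $W^*(s)$ minimize $(1-s)\mathcal L+s\mathcal L'$, so that $W_t^*=W^*(s_t)$.

**Lemma D.1.** *With $W^*(0):=W_\infty$, the function $W^*$ is Lipschitz on $[0,\frac12]$.*

*Proof.* Comparing $W^*(s)$ with $W_\infty$ gives
$$\mathcal L'(W^*(s))\le\mathcal L'(W_\infty),\qquad\mathcal L(W^*(s))\le\min\mathcal L+2s\,\mathcal L'(W_\infty).$$
Since $\mathcal L+\mathcal L'$ is strongly convex, $W^*(s)$ is bounded. The same inequalities show that every limit point as $s\to0$ equals $W_\infty$. By Cramer's rule, the entries of $W^*(s)$ are rational in $s$. They have no poles on $[0,\frac12]$, so they are Lipschitz there. ∎

### D.1 Proof of Theorem 5.1

Let $\lambda$ and $\Lambda$ be the least and greatest eigenvalues of $S+S'$, and let $L$ be the Lipschitz constant in Lemma D.1. Since $H_t=2\eta_t((1-s_t)S+s_tS')$, the scheme fits a profile with
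$$a_t=\lambda\eta_ts_t,\qquad b_t=2\Lambda\eta_t<1.$$

Suppose that $\sum_t\eta_ts_t=\infty$. We have $\|d_t\|\le Ls_t$, so taking $u=q=0$ in (3.2) and using (B.2) gives
$$D_k^2\le L^2\sum_{t\in I_k}b_ts_t^2=\frac{2\Lambda L^2}\lambda\sum_{t\in I_k}a_ts_t\le\frac{3\Lambda L^2}\lambda\max_{t\in I_k}s_t\to0 .$$
Theorem 3.4 now gives mean square convergence.

Conversely, a unit vector $u\in\ker S$ has $\|H_tu\|\le2\Lambda\eta_ts_t$. If $\sum_t\eta_ts_t<\infty$, then (B.9) and Lemma B.4 rule out convergence in probability from every initialization.

For the rate, take $r=q=0$ in (3.2). Monotonicity of $s_t$ gives $D_k\le Ls_{T_k}=O(T_k^{-y})$. Since $x+y<1$, we have $T_{k+1}/T_k\to1$, so (B.6) and Lemma A.3(b) give $\|e_t\|=O(t^{-y})$. Finally, (B.9) gives $\nu_t=O(t^{-x})$, and $ta_t\to\infty$. Theorem 3.4 yields $\mathbb EF_t=O(t^{-x})$, which completes the proof. ∎
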